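\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CE}{\mathrm{CE}}
\DeclareMathOperator{\tr}{tr}

\title{The cost of forgetting in optimal investment with stationary fractional
Gaussian prices and exponential utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much an investor with exponential utility loses over $T$ periods when each
position may depend only on the last $m$ prices. The price is a stationary Gaussian sequence of
fractional (ARFIMA) type with memory parameter $|d|<1/2$, and the loss is measured in certainty
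equivalent. For invertible ARMA prices it is $O(\log T)$ already when $m=1$. For $d>0$ it is
asymptotic to $p_dT$, with a constant $p_d>0$ that is the same for all windows $m=o(T)$. For $d<0$
it equals $\frac{|d|}{2}T\log(T/m)+O(T)$, uniformly in $1\leq m\leq T$. The certainty equivalent
under full information is of order $T\log T$, so a fixed window causes a first-order loss exactly
when memory is negative. For $d\leq 0$ and $m=1$ we also find the value up to $o(T)$ in closed form,
together with nearly optimal trading rules.
\end{abstract}

\textbf{MSC (2020):} Primary 91G10; Secondary 93E20, 60G15, 60G22.

\smallskip

\textbf{Keywords:} exponential utility; bounded recall; long memory; antipersistence; Hardy inequality

\section{Introduction}

There are two kinds of memory in an investment problem. The price remembers its past through its
correlations, and the investor remembers it through the data on which trading decisions are based.
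One would expect the two to go together: the more persistent the price, the longer the record that
a good trading rule needs.

De\'ak and R\'asonyi \cite{dr} solved the exponential utility problem for the Gaussian
autoregression $X_{t+1}-X_t=\beta X_t+\sigma\varepsilon_{t+1}$ and compared two investors. In the
stationary case their formulae give the certainty equivalent
$\frac12\log T!+T\log|\beta|+O(\log T)$ for an investor who may use the whole history, and
$\frac12\log T+O(1)$ for one who only sees $X_0$. However, the optimal position of the first
investor is
\begin{equation}\label{drrule}
\phi_t=\frac{\beta}{\sigma^2}\bigl(1-(T-t)\beta\bigr)X_{t-1},
\end{equation}
so this investor can discard each price as soon as the next one arrives. This suggests the question
that we study: if the price is not Markovian, what does it cost to forget all but the last $m$ prices?

We answer it for stationary Gaussian prices of fractional type, and the answer is contrary to the
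expectation above. Under long memory the current price alone attains the leading term of the optimal
certainty equivalent. A loss of order $T$ remains, and no window of length $o(T)$ recovers a positive
fraction of it. Under negative memory the leading term itself depends on the length of the window.

The closest earlier work, besides \cite{dr}, is that of Dolinsky and Zuk \cite{dz}. They express the
value for an arbitrary Gaussian price through determinants, under full or delayed information.
Dolinsky \cite{dfbm} found the asymptotics of the full information value for discretised fractional
Brownian motion. For the Ornstein--Uhlenbeck price, long horizons are treated in \cite{gnr} under full
information and in \cite{ddelay} under delay. A delay hides the newest prices, while a finite window
hides the oldest ones. Long and negative memory of price increments are studied in \cite{gnira,rn} in
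the presence of price impact. Strategies with a bounded window appear in the discussion of market
efficiency in \cite{hlv}, and Eccles and Lee \cite{el} compute the growth rate lost through a finite
window in a model with latent drift factors. We know of no earlier result on the cost of a finite
window for an exponential investor facing fractional prices.

The remainder of this section describes the model. Section 2 states the results and Section 3 proves
them.

The market consists of a bank account with zero interest and a risky asset whose price $X_t$ is a
stationary Gaussian sequence. Its mean plays no role, so we take it to be $0$. Throughout the paper
we assume that
\begin{equation}\label{model}
\E[X_sX_t]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(t-s)\lambda}f(\lambda)\,\mathrm{d}\lambda,\qquad
f(\lambda)=|1-e^{i\lambda}|^{-2d}h(\lambda),\qquad -\frac12<d<\frac12,
\end{equation}
where $h$ is even, continuous and strictly positive on $[-\pi,\pi]$. This covers the usual ARFIMA
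models \cite{hosking}. Memory is called long if $d>0$ and negative if $d<0$. Note that $d$ refers to
the price itself and not to its increments. The innovation variance $\sigma^2$ is given by
$\log\sigma^2=\frac1{2\pi}\int_{-\pi}^{\pi}\log f$. The stationary model of \cite{dr} has $d=0$ and
$h(0)=\sigma^2/\beta^2$.

For $1\leq m\leq T$, let $\Phi_m$ be the set of strategies $(\phi_t)_{1\leq t\leq T}$ such that
$\phi_t$ is a Borel function of the prices $X_s$, $(t-m)^+\leq s\leq t-1$. This function may depend on
$t$, $T$ and $f$, but wealth and earlier positions are not among its arguments. The terminal wealth
and the optimal certainty equivalent for the utility $U(x)=-e^{-x}$ are
\[
L_T^\phi=\sum_{t=1}^T\phi_t(X_t-X_{t-1}),\qquad
\CE_T(m)=-\log\inf_{\phi\in\Phi_m}\E e^{-L_T^\phi}.
\]
The case $m=T$ is that of full information. We define the \emph{cost of forgetting} as
\[
\Delta_T(m):=\CE_T(T)-\CE_T(m).
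\]
It is the largest sum that an investor with window $m$ would pay for access to the full record.

\section{Results}

Some of our constants are defined variationally. For $|d|<1/2$, let $H^d$ be the real homogeneous
Sobolev space on $\R$ with norm
$\|u\|_d^2=\frac1{2\pi}\int_\R|\lambda|^{2d}|\hat u(\lambda)|^2\mathrm{d}\lambda$. It contains the
compactly supported functions of bounded variation, $C_c^\infty(\R)$ is dense in it, and its dual is
$H^{-d}$; see \cite[Section 1.3]{bcd}. Set
\[
\mathcal E(u):=\inf\bigl\{\|u+v\|_d^2:\ v\in C_c^\infty(\R\setminus[0,1])\bigr\},\qquad
\Lambda_d(s):=\mathcal E(\one_{[s,1]}),\quad 0\leq s\leq1.
\]
For $d>0$, let $\mathcal A_d$ be the set of Lipschitz functions $a:\R\to[0,\infty)$ which vanish
outside $[0,1]$ and satisfy the Hardy type inequality
\begin{equation}\label{hardy}
-\int a'u^2\leq\|u\|_d^2\qquad\text{for all }u\in C_c^\infty(\R).
\end{equation}

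\begin{theorem}\label{main}
Assume \eqref{model}.
\begin{enumerate}
\item Each class $\Phi_m$ contains an optimal strategy which is linear in the prices. Under full
information,
\begin{equation}\label{full}
\CE_T(T)=\Bigl(\frac12-d\Bigr)T\log T
+\frac T2\Bigl(\log\frac{\sigma^2}{h(0)}+\int_0^1\log\Lambda_d\Bigr)+o(T).
\end{equation}
\item If $d>0$ then, for every sequence of windows $m=m(T)$ with $m/T\to0$,
\begin{equation}\label{long}
\lim_{T\to\infty}\frac{\Delta_T(m)}{T}=p_d:=\frac12\inf_{a\in\mathcal A_d}\int_0^1\log\frac{\Lambda_d}{a},
\qquad\text{and}\qquad 0<p_d<\infty.
\end{equation}
\item If $d\leq0$ then, with $\kappa:=|d|^d/h(0)$ and $0^0:=1$,
\begin{equation}\label{markov}
\CE_T(1)=\frac{1-d}{2}\log T!+\frac T2\log(\kappa\sigma^2)+o(T).
\end{equation}
For every $q\in(0,1)$ there is $r_0>0$, independent of $T$, such that the rule
\begin{equation}\label{rule}
\phi_t=-\alpha(T+1-t)X_{t-1},\qquad \alpha(r)=q\kappa\Bigl(\frac{r^2}{r+r_0}\Bigr)^{1-d},
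\end{equation}
has certainty equivalent at least $\CE_T(1)+\frac T2\log q-o(T)$.
\item If $d<0$ then there is a constant $C$, depending only on $f$, such that
\begin{equation}\label{negative}
\Bigl|\Delta_T(m)-\frac{|d|}{2}\,T\log\frac Tm\Bigr|\leq CT\qquad\text{for all }1\leq m\leq T.
\end{equation}
\item Let $d=0$ and let the autocovariances decay exponentially, as they do for ARMA prices. Then
there are $c,C,m_0>0$ such that $\Delta_T(1)\leq C\log T$ for $T\geq2$ and
$\Delta_T(m)\leq Ce^{-cm}$ for $m_0\leq m\leq T$. The order $\log T$ in the first bound is attained by
an autoregression of order two.
\end{enumerate}
\end{theorem}

Thus $\CE_T(1)/\CE_T(T)\to1$ if and only if $d\geq0$. For $d<0$, a window of length $T^\theta$,
$0\leq\theta\leq1$, asymptotically earns the fraction $(1+|d|+\theta|d|)/(1+2|d|)$ of the full value.
For every $d\neq0$, a vanishing loss per period requires a window of order $T$. Trading differs from
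forecasting in this respect, since the mean square error of the one-step forecast from $m$ prices
tends to $\sigma^2$ as soon as $m\to\infty$. For the autoregression of \cite{dr} we have
$\kappa=\beta^2/\sigma^2$, so \eqref{markov} recovers the two leading terms of the value found there,
and \eqref{rule} is the fractional counterpart of \eqref{drrule}.

The asymmetry between the two signs of $d$ has the following informal explanation. A contrarian rule
gains from rapid fluctuations and loses on slow, large excursions of the price. With window $m$ it is
exposed to all oscillations of frequency below $(mT)^{-1/2}$, so its size is limited by the largest
value of $f$ between the frequencies $1/T$ and $(mT)^{-1/2}$. For $d>0$ this value is found at the
lower end, which does not depend on $m$. For $d<0$ it is found at the upper end.

We do not have a closed form for $p_d$, and for $1<m<T$ we do not identify the term of order $T$ in
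\eqref{negative}.

\section{Computations and proofs}

The letters $c,C$ denote positive constants which may depend on $f$ and on auxiliary objects fixed in
an argument, but never on $T$ or $m$. We identify a real symmetric matrix $M$ with its bilinear form
and write $M(x)=M(x,x)$. For complex $x$ we use the associated Hermitian form. The symbol $\succeq$
denotes the order of quadratic forms, and $\nabla x_t:=x_t-x_{t-1}$.

Let $\Gamma$ be the covariance matrix of $X=(X_0,\ldots,X_T)$ and let $G=G_T:=\Gamma^{-1}$. Put
$e_i:=\one_{[i,T]}\in\R^{T+1}$ and $g_{ij}:=G(e_i,e_j)$ for $0\leq i,j\leq T$. Passing to the basis
$(e_i)$ does not change determinants.

Let $\mathcal B_m$ be the space of symmetric matrices $B=(B_{st})_{1\leq s,t\leq T}$ with $B_{st}=0$
for $|s-t|\geq m$. We always write $a_t:=B_{tt}$ and set $B_{0t}:=0$. The linear strategies in
$\Phi_m$ are exactly those of the form $\phi_t=-a_tX_{t-1}+\sum_{1\leq s<t}B_{st}\nabla X_s$ with
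$B\in\mathcal B_m$. For such a strategy $2L_T^\phi=K_B(X)$, where
\begin{equation}\label{K}
K_B(x)=B(\nabla x)-\sum_{t=1}^Ta_t\bigl(|x_t|^2-|x_{t-1}|^2\bigr).
\end{equation}
In particular,
\begin{equation}\label{Kbasis}
K_B(e_i)=0,\qquad K_B(e_i,e_j)=B_{ij}-a_j\quad\text{for }i<j.
\end{equation}

The first lemma reduces our problem to determinants. Optimality of linear rules for Gaussian teams
with exponential cost goes back to \cite{ksm}. The verification argument and the formula for $m=T$
follow \cite{dz}.

\begin{lemma}\label{linear}
The maximum
\[
D_T(m):=\max\{\log\det(G+K_B):\ B\in\mathcal B_m,\ G+K_B\succ0\}
\]
is attained, a maximiser is optimal in $\Phi_m$, and $2\CE_T(m)=\log\det\Gamma+D_T(m)$. For $m=T$ the
form $G+K_B$ can be made diagonal in the basis $(e_i)$, and $D_T(T)=\sum_{i=0}^T\log g_{ii}$.
\end{lemma}

\begin{proof}
By \eqref{Kbasis}, all the forms $G+K_B$ have the diagonal $(g_{ii})$ in the basis $(e_i)$. The
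nonnegative ones therefore make up a compact set, which contains $G$. So the maximum is attained at
some $M=G+K_B\succ0$. If $m=T$, the off-diagonal entries can be chosen freely, and Hadamard's
inequality gives the last claim.

The wealth $L^*=K_B(X)/2$ satisfies $\E e^{-L^*}=(\det\Gamma\det M)^{-1/2}$. Under the probability $Q$
with density proportional to $e^{-L^*}$, the vector $X$ has law $N(0,M^{-1})$. The first order
condition $\tr(M^{-1}K_{B'})=0$, $B'\in\mathcal B_m$, says that every linear strategy in $\Phi_m$ has
zero mean gain under $Q$. Hence $\nabla X_t$ is $Q$-independent of $(X_s)_{(t-m)^+\leq s<t}$.

Take $\phi\in\Phi_m$ such that $L=L_T^\phi$ satisfies $\E e^{-L}<\infty$. Let $Q'$ make
$X_0,\nabla X_1,\ldots,\nabla X_T$ independent centred Gaussians, with variances so large that
$\mathrm{d}Q/\mathrm{d}Q'$ is bounded. As $Q'$ has finite entropy relative to the original law,
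Young's inequality gives $L^-\in L^1(Q')$. A martingale transform whose terminal value has an
integrable negative part is a martingale \cite{js}. So each $\phi_t\nabla X_t$ is integrable under
$Q'$, hence under $Q$, and its $Q$-mean is $0$ by independence. Jensen's inequality now yields
$\E e^{-L}=\E e^{-L^*}\,\E_Qe^{L^*-L}\geq\E e^{-L^*}$.
\end{proof}

Consequently $2\Delta_T(m)=D_T(T)-D_T(m)$. For a finitely supported sequence $y$ on $\Z$, put
$\hat y(\lambda)=\sum_ty_te^{-it\lambda}$ and $\Gamma(y)=\frac1{2\pi}\int_{-\pi}^\pi f|\hat y|^2$. If
$z$ is any finitely supported extension of $x$ to $\Z$, then
\begin{equation}\label{var}
G(x)=\max_{y\in\R^{T+1}}\bigl(2\langle x,y\rangle-\Gamma(y)\bigr)
\leq\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat z|^2}{f},
\end{equation}
by Parseval's identity. The upper bound for $G(x)$ holds for complex $x$ as well.

\begin{lemma}\label{basic}
We have $G(x)\geq cT^{-2d^+}|x|^2$, and $cn^{1-2d}\leq G(\one_I)\leq Cn^{1-2d}$ for each interval
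$I\subset\{0,\ldots,T\}$ of $n$ points. If $u$ is compactly supported and of bounded variation, and
$x_t=u(t/T)$, then
\begin{equation}\label{scaling}
T^{2d-1}G(x)\to\mathcal E(u)/h(0).
\end{equation}
In particular, $c|I|^{1-2d}\leq\mathcal E(\one_I)\leq C|I|^{1-2d}$ for intervals $I\subset[0,1]$.
\end{lemma}

\begin{proof}
If $d\leq0$ then $f$ is bounded. If $d>0$, use $f\leq CT^{2d}$ for $|\lambda|>1/T$ and
$|\hat y|^2\leq(T+1)|y|^2$ for $|\lambda|\leq1/T$. In both cases $\|\Gamma\|\leq CT^{2d^+}$, which is
the first claim. The bound $|\hat\one_I|\leq C\min(n,1/|\lambda|)$ gives
$\Gamma(\one_I)\leq Cn^{1+2d}$ and, by \eqref{var}, $G(\one_I)\leq Cn^{1-2d}$. Moreover,
$G(\one_I)\geq n^2/\Gamma(\one_I)$.

Let $w$ be compactly supported and of bounded variation, and let $z_t=w(t/T)$, $t\in\Z$. Then
$T^{-1}\hat z(\omega/T)\to\hat w(\omega)$, with the bound $C\min(1,1/|\omega|)$ for
$|\omega|\leq\pi T$. By dominated convergence,
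\[
\frac{T^{2d-1}}{2\pi}\int_{-\pi}^\pi\frac{|\hat z|^2}{f}\to\frac{\|w\|_d^2}{h(0)},\qquad
T^{-1-2d}\,\Gamma(z)\to h(0)\|w\|_{-d}^2 .
\]
Taking $w=u+v$ with $v\in C_c^\infty(\R\setminus[0,1])$ gives the upper bound in \eqref{scaling}. The
annihilator of $C_c^\infty(\R\setminus[0,1])$ consists of the elements of $H^{-d}$ supported in
$[0,1]$. Contracting about $1/2$ and mollifying shows that $C_c^\infty(0,1)$ is dense in it. Hence
$\mathcal E(u)=\sup\{2\int uw-\|w\|_{-d}^2:w\in C_c^\infty(0,1)\}$, and the choice
$y_t=T^{-2d}w(t/T)/h(0)$ in \eqref{var} gives the lower bound.
\end{proof}

For $i=\lceil sT\rceil$, the numbers $T^{2d-1}g_{ii}$ lie between $c(1-s)^{1-2d}$ and $C$, and they
converge to $\Lambda_d(s)/h(0)$. By dominated convergence,
\begin{equation}\label{Dfull}
D_T(T)=T\log\frac{T^{1-2d}}{h(0)}+T\int_0^1\log\Lambda_d+o(T).
\end{equation}
The Kolmogorov--Szeg\H{o} formula \cite[Section 5.8]{bd} gives $\log\det\Gamma=T\log\sigma^2+o(T)$, so
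the first part of Theorem \ref{main} is proved.

We turn to upper bounds for a finite window. The natural size of the coefficients $a_t$ will be
\[
A=A(T,m):=\begin{cases}T^{1-2d}&\text{if }d\geq0,\\ T(mT)^{-d}&\text{if }d<0.\end{cases}
\]
Note that $m^{1-2d}/A\leq(m/T)^c$.

\begin{lemma}\label{apriori}
There is $\epsilon_0\in(0,1)$ such that, if $m\leq\epsilon_0T$, $B\in\mathcal B_m$ and
$M=G+K_B\succ0$, then
\[
a_t\geq-Cm^{1-2d},\qquad\sum_t|a_t|\leq CAT,\qquad\sum_{s,t}|B_{st}|\leq CmAT.
\]
\end{lemma}

\begin{proof}
Let $\mu=Cm^{1-2d}$ bound $G(\one_I)$ for all intervals of at most $2m$ points. By \eqref{Kbasis},
\begin{equation}\label{bump}
M(e_s-e_t)=G(e_s-e_t)+2(a_t-B_{st}),\qquad0\leq s<t\leq T.
\end{equation}
The choice $s=(t-m)^+$ shows that $\tilde a_t:=2a_t+\mu\geq0$. For $t>T$ put $e_t=0$ and
$\tilde a_t=\mu$. If $1\leq s<t\leq T$ and $t-s<m$, then both $M(e_s-e_{t+m})$ and $M(e_t-e_{t+m})$ are
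at most $\tilde a_{t+m}$. Hence $0\leq M(e_s-e_t)\leq4\tilde a_{t+m}$, and \eqref{bump} gives
$2|B_{st}|\leq2\mu+\tilde a_t+4\tilde a_{t+m}$. With $S=\sum_{t=1}^T\tilde a_t$ we obtain
\[
\sum_{s,t}|B_{st}|\leq C_0m(S+T\mu),
\]
where $C_0\geq1$ is an absolute constant. It remains to show that $S\leq CAT$.

Set $\epsilon_0=1/(16C_0)$ and $\omega_0=(\epsilon_0/(mT))^{1/2}\geq1/T$. Let $\omega=0$ if $d\geq0$ and
$\omega=\omega_0$ if $d<0$. We test $M$ on the spiral $x_t=(1+t/T)^{1/2}e^{i\omega t}$. It satisfies
$|x_t|^2-|x_{t-1}|^2=1/T$ and $|\nabla x_t|\leq2\omega_0$. So $M(x)\geq0$ and \eqref{K} imply
\[
\frac{S-T\mu}{2T}\leq G(x)+4\omega_0^2\,C_0m(S+T\mu)=G(x)+\frac{S+T\mu}{4T},
\]
that is, $S\leq4TG(x)+3T\mu$. By \eqref{var},
\[
G(x)\leq C\int_{-\pi}^\pi|\lambda|^{2d}\min\bigl(T^2,|\lambda-\omega|^{-2}\bigr)\,\mathrm{d}\lambda.
\]
For $d\geq0$ this is at most $CT^{1-2d}$. For $d<0$, splitting the integral at $|\lambda|=\omega/2$
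gives the bound $C(\omega^{2d-1}+T\omega^{2d})\leq CT\omega^{2d}$. In both cases $G(x)\leq CA$.
\end{proof}

\begin{lemma}\label{upper}
Let $\psi$ be smooth and strictly positive on $[0,1]$, and put $\psi_t=\psi(t/T)$. Under the
assumptions of Lemma \ref{apriori},
\[
\log\det M\leq T\log A+\sum_{t=1}^T\Bigl(\frac{a_t\psi_t}{A}-\log\psi_t-1\Bigr)+CT(m/T)^c.
\]
\end{lemma}

\begin{proof}
Put $N=\sqrt{mT}$ and $\rho=e^{-1/N}$. Let $Z$ be the stationary autoregression with
$\E Z_sZ_t=\rho^{|s-t|}/(1-\rho^2)$, and let $R$ be the covariance matrix of
$Y_t=(\psi_t/A)^{1/2}Z_t$, $0\leq t\leq T$. Since $\log x\leq x-1$,
\[
\log\det M\leq\tr(MR)-\log\det R-(T+1).
\]
Here $\log\det R=\sum_{t=1}^T\log(\psi_t/A)+O(1+\log T)$ and $\tr(MR)=\E G(Y)+\E K_B(Y)$.

Let $P_n$ be the Poisson kernel of radius $e^{-1/n}$. For $n\geq1/2$ it is comparable to
$n^{-1}\min(n^2,\lambda^{-2})$. The spectral density of $Z$ is at most $CNP_N$, and the squared modulus
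of the Fourier transform of $(\sqrt{\psi_t})_{0\leq t\leq T}$ is at most $CTP_T$. Radii of Poisson
kernels multiply under convolution, so $A\,\E|\hat Y(\lambda)|^2\leq CT\min(N^2,\lambda^{-2})$. By
\eqref{var},
\[
\E G(Y)\leq CTN^{1-2d}/A\leq CT(m/T)^c.
\]

Next, uniformly in $s,t$, we have $\E\nabla Z_s\nabla Z_t=\one_{s=t}+O(1/N)$, $\E Z_s\nabla Z_t=O(1)$
and $\E Z_sZ_t=O(N)$. As the increments of $\sqrt{\psi_t}$ are $O(1/T)$, it follows that
\[
A\,\E\nabla Y_s\nabla Y_t=\psi_t\one_{s=t}+O(1/N),\qquad A\,\E(Y_t^2-Y_{t-1}^2)=O(N/T).
\]
Now \eqref{K} and Lemma \ref{apriori} give $\E K_B(Y)=\sum_ta_t\psi_t/A+O(mT/N+N)$. This error, and the
logarithmic one above, are $O(N)=O(T\sqrt{m/T})$.
\end{proof}

\begin{lemma}\label{limit}
Let $T\to\infty$ along a sequence with $m/T\to0$, and let $B$ be the maximisers of Lemma \ref{linear}.
Along a subsequence, the signed measures with mass $h(0)a_t/(AT)$ at $t/T$, $1\leq t\leq T$, converge
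weakly to a finite measure $\nu\geq0$ on $[0,1]$. If $\bar a$ is the density of the absolutely
continuous part of $\nu$ then, along this subsequence,
\[
\limsup\Bigl(\frac{D_T(m)}{T}-\log\frac{A}{h(0)}\Bigr)\leq\int_0^1\log\bar a.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{apriori}, the measures have bounded total variation and their negative parts tend to
$0$. Lemma \ref{upper}, applied to $h(0)\psi$, bounds the upper limit by
$\int\psi\,\mathrm{d}\nu-\int_0^1\log\psi-1$. By approximation in $L^1(\nu+\mathrm{d}s)$, the same bound
holds for all Borel $\psi$ bounded away from $0$ and $\infty$. Take $\psi=\eta>0$ on a Lebesgue null
set carrying the singular part of $\nu$, and $\psi=\eta+1/(\bar a+\eta)$ elsewhere. The bound is then
at most $\eta\nu([0,1])+\int_0^1\log(\bar a+\eta)$. Let $\eta\downarrow0$.
\end{proof}

The following lower bound applies to rules which use the current price only.

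\begin{lemma}\label{lower}
Let $A=A(T,1)$. Suppose that, for all large $T$, a diagonal matrix $B$ satisfies
\[
G+K_B\succeq cG,\qquad cA\Bigl(\frac{\min(t,T+1-t)}{T}\Bigr)^2\leq a_t\leq CA,\qquad
|a_{t+1}-a_t|\leq\frac{CA}{T}.
\]
Then $\log\det(G+K_B)\geq\sum_{t=1}^T\log a_t-o(T)$.
\end{lemma}

\begin{proof}
The form $P(x)=x_0^2+\sum_ta_t(\nabla x_t)^2$ has determinant $\prod_ta_t$. Let $V$ be the space of
vectors which vanish at all multiples of $\lfloor T^{1/4}\rfloor$ and at all $t$ with
$\min(t,T-t)\leq T^{9/10}$. Its codimension is $O(T^{9/10})$. For $x\in V$ we have
$|x|^2\leq T^{1/2}|\nabla x|^2$, and $a_t\geq cAT^{-1/5}$ whenever $\nabla x_t\neq0$. Summation by parts
gives
\[
K_B(x)=P(x)+\sum_{t=1}^{T-1}(a_{t+1}-a_t)x_t^2\geq(1-CT^{-3/10})P(x),\qquad x\in V.
\]
By the min-max principle, all but $O(T^{9/10})$ eigenvalues of $G+K_B$ relative to $P$ are at least
$1-CT^{-3/10}$. The others are at least $cT^{-3}$, by Lemma \ref{basic} and $A\leq T^2$.
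\end{proof}

We can now treat long memory, so let $d>0$ and $A=T^{1-2d}$. Splitting $\hat u$ at $|\lambda|=1$ shows
that $\int_0^1u^2\leq C\|u\|_d^2$. Hence \eqref{hardy} extends to all $u\in H^d$, and the convex set
$\mathcal A_d$ contains $\tau(s)=c\,(\min(s,1-s))^+$ for small $c$. In view of \eqref{Dfull}, the
convergence in \eqref{long} amounts to
\begin{equation}\label{Dlong}
\frac{D_T(m)}{T}-\log\frac{A}{h(0)}\to S_d:=\sup_{a\in\mathcal A_d}\int_0^1\log a.
\end{equation}

For the upper bound, apply Lemma \ref{limit} to a sequence realising the upper limit. Test $G+K_B$ on
$x_t=u(t/T)$, where $u\in C_c^\infty(\R)$. By Lemma \ref{apriori}, $|B(\nabla x)|\leq CmA/T=o(A)$. So
\eqref{K} and \eqref{scaling} give
\[
\int(u^2)'\,\mathrm{d}\nu\leq\mathcal E(u)\leq\|u\|_d^2.
\]
Let $\nu_\epsilon$ be the convolution of $\nu$ with a standard mollifier supported in
$[-\epsilon,\epsilon]$. The norm $\|\cdot\|_d$ is translation invariant and
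$\|u(L\,\cdot)\|_d^2=L^{2d-1}\|u\|_d^2$. Therefore
\[
a_\epsilon(s):=(1+2\epsilon)^{2d-1}\nu_\epsilon\bigl((1+2\epsilon)s-\epsilon\bigr)
\]
belongs to $\mathcal A_d$. By differentiation of measures, $a_\epsilon\to\bar a$ almost everywhere as
$\epsilon\to0$. Fatou's lemma for $\log((1-\eta)a_\epsilon+\eta\tau)\geq\log(\eta\tau)$ yields
$S_d\geq\log(1-\eta)+\int_0^1\log\bar a$ for all $\eta\in(0,1)$. This proves the upper bound in
\eqref{Dlong}.

For the lower bound it suffices to take $m=1$. Fix $\eta\in(0,1)$ and $a\in\mathcal A_d$ with
$a\geq c\tau$. By convexity, such functions suffice to approach $S_d$. Put
\[
n=T+1,\qquad \tilde a(s)=\frac{1-\eta}{h(0)}\,n^{1-2d}a(s/n),
\]
and let $B$ be diagonal with $a_t=\tilde a(t)$. Given $x\in\R^{T+1}$, let
$\tilde x(s)=x_{\lfloor s\rfloor}$ for $0\leq s<n$. Dropping $B(\nabla x)\geq0$ in \eqref{K} and summing
by parts, we get $K_B(x)\geq\int_0^n\tilde a'\tilde x^2$.

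In order to use \eqref{hardy}, we replace $\tilde x$ by its low frequency part. The function
$F=f\cdot\widehat{Gx}$ satisfies $x_t=\frac1{2\pi}\int_{-\pi}^\pi Fe^{it\lambda}\mathrm{d}\lambda$ for
$0\leq t\leq T$, and $\frac1{2\pi}\int_{-\pi}^\pi|F|^2/f=G(x)$. Define
\[
u(s)=\frac1{2\pi}\int_{|\lambda|\leq T^{-1/2}}F(\lambda)e^{is\lambda}\,\mathrm{d}\lambda,\qquad s\in\R.
\]
By \eqref{model} and Parseval's identity, uniformly in $x$,
\[
\|u\|_d^2\leq(h(0)+o(1))G(x),\qquad\int_\R(u')^2\leq CG(x),\qquad
\sum_{t=0}^T(x_t-u(t))^2\leq CT^dG(x).
\]
Thus $\int_0^n(\tilde x-u)^2\leq CT^dG(x)$, while $\int_0^n\tilde x^2\leq CT^{2d}G(x)$ by Lemma
\ref{basic}. The Cauchy--Schwarz inequality gives $\int_0^n|\tilde x^2-u^2|\leq CT^{3d/2}G(x)$. Since
$|\tilde a'|\leq CT^{-2d}$, the rescaled inequality \eqref{hardy} shows that
\[
K_B(x)\geq-\frac{1-\eta}{h(0)}\|u\|_d^2-CT^{-d/2}G(x)\geq-(1-\eta+o(1))G(x).
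\]
So Lemma \ref{lower} applies, and the lower limit in \eqref{Dlong} is at least
$\log(1-\eta)+\int_0^1\log a$. This proves \eqref{Dlong}.

We have $p_d<\infty$ because $\tau\in\mathcal A_d$. To see that $p_d>0$, take any $a\in\mathcal A_d$.
By \eqref{hardy}, the quadratic form $\mathcal M(u)=\mathcal E(u)+\int a'u^2$ is nonnegative. Hence
$W(s):=\Lambda_d(s)-a(s)=\mathcal M(\one_{[s,1]})\geq0$. In particular $a\leq C$, where the constants in
this paragraph do not depend on $a$. For $0\leq s\leq1-\epsilon$, Lemma \ref{basic} gives
\[
c\epsilon^{1-2d}+a(s+\epsilon)-a(s)\leq\mathcal M(\one_{[s,s+\epsilon)})\leq2W(s)+2W(s+\epsilon).
\]
Integrating in $s$, we obtain $4\int_0^1W\geq c(1-\epsilon)\epsilon^{1-2d}-C\epsilon$. As $d>0$, the
right-hand side is positive for a small fixed $\epsilon$. Finally,
$\log(\Lambda_d/a)\geq W/\Lambda_d\geq cW$. The second part of Theorem \ref{main} is proved.

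From now on $d\leq0$, and we write $\delta=-d$. It is convenient to count time backwards. For
$x\in\R^{T+1}$, put $\xi_r=x_{T-r}$ if $0\leq r\leq T$ and $\xi_r=0$ otherwise. Then $G(x)=G(\xi)$, and
the map $x\mapsto(\nabla\xi_r)_{1\leq r\leq T+1}$ has determinant $\pm1$. For any sequence $\alpha$ with
$\alpha(0)=0$, the rule $\phi_t=-\alpha(T+1-t)X_{t-1}$ has
\begin{equation}\label{back}
K_B(x)=\sum_{r=1}^T2\alpha(r)\xi_r(\xi_r-\xi_{r-1})
=\sum_{r=1}^{T+1}\alpha(r)(\nabla\xi_r)^2-\sum_{r=0}^T\bigl(\alpha(r+1)-\alpha(r)\bigr)\xi_r^2.
\end{equation}
Let $\Gamma_0$ denote the form $\Gamma$ in the case $h\equiv1$. For $\delta>0$, the corresponding
autocovariances sum to zero, and at lags $k\neq0$ they equal $-J(k)$ with
$c|k|^{-1-2\delta}\leq J(k)\leq C|k|^{-1-2\delta}$; see \cite{hosking}. Hence
\begin{equation}\label{dirichlet}
\Gamma_0(y)=\frac12\sum_{r\neq s}J(r-s)(y_r-y_s)^2,
\end{equation}
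where $r,s$ run over $\Z$.

\begin{lemma}\label{weighted}
For every $q\in(0,1)$ there are $r_0,c>0$ such that, for all $T\geq1$, the rule \eqref{rule} satisfies
\[
G(x)+K_B(x)\geq cG(x)+c\sum_{r=0}^T(r+1)^\delta\xi_r^2.
\]
\end{lemma}

\begin{proof}
Write $q=(1-4\epsilon)^{2+\delta}$. Put $b(r)=(1-4\epsilon)r^2/(r+r_0)$ for $r\geq0$ and $b(r)=0$ for
$r<0$. Then $\alpha=(1-4\epsilon)\kappa b^{1+\delta}$ and
\begin{equation}\label{slope}
0\leq b'\leq\min\bigl(1-4\epsilon,\,2\sqrt{b/r_0}\bigr).
\end{equation}
We choose $r_0$ last, and until then no constant depends on it.

We first claim that, for all large $L$ and all finitely supported $y$ which vanish where $b<L$,
\begin{equation}\label{local}
\kappa\Gamma(y)\leq(1+\epsilon)\Sigma(y),\qquad
\Sigma(y):=\sum_{r:\,b(r)\geq L}\Bigl((1-\delta)b(r)^{-\delta}y_r^2+b(r)^{1-\delta}(\nabla y_r)^2\Bigr).
\end{equation}
By the continuity of $h$, $\Gamma(y)\leq(1+\epsilon/2)h(0)\Gamma_0(y)+C|\nabla y|^2$, and the last term
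is at most $CL^{-1/2}\Sigma(y)$. This settles the case $\delta=0$.

For $\delta>0$ we use the localisation method known from the theory of Schr\"odinger operators
\cite{cfks,ly}. Let $\chi(s)=\cos(\pi s/2)\one_{|s|\leq1}$ and $\chi_j(r)=\chi(b(r)^{1/4}-j)$, $j\in\Z$.
Then $\sum_j\chi_j^2=1$, so that
\begin{equation}\label{ims}
\sum_j\bigl(\chi_j(r)y_r-\chi_j(s)y_s\bigr)^2=(y_r-y_s)^2+\Theta(r,s)y_ry_s,\qquad
\Theta(r,s):=\sum_j(\chi_j(r)-\chi_j(s))^2.
\end{equation}
By \eqref{slope}, $\Theta(r,s)\leq C\min(1,(r-s)^2b(r)^{-3/2})$. Using \eqref{dirichlet} and
$2|y_ry_s|\leq y_r^2+y_s^2$, we get
\[
\Gamma_0(y)\leq\sum_j\Gamma_0(\chi_jy)+C\sum_{r:\,b(r)\geq L}b(r)^{-3\delta/2}y_r^2
\leq\sum_j\Gamma_0(\chi_jy)+CL^{-\delta/2}\Sigma(y).
\]
Only $j\geq1$ contribute. Bounding the concave function $z^\delta$ by its tangent at $\delta/j^4$ and
putting $z=|1-e^{i\lambda}|^2$ gives
\[
\delta^{-\delta}\Gamma_0(\chi_jy)\leq(1-\delta)j^{-4\delta}|\chi_jy|^2+j^{4-4\delta}|\nabla(\chi_jy)|^2.
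\]
If $\chi_jy$ is nonzero at $r$ or $r-1$, then $j^4=b(r)(1+O(L^{-1/4}))$. We sum over $j$ and apply
\eqref{ims} with $s=r-1$. The term containing $\Theta$ contributes at most $CL^{-1/2}\Sigma(y)$, so
$\delta^{-\delta}\sum_j\Gamma_0(\chi_jy)\leq(1+CL^{-1/4})\Sigma(y)$. As $\kappa h(0)=\delta^{-\delta}$,
the claim \eqref{local} follows.

Now let $\theta_r=b(r)^\delta(1-L/b(r))$ if $b(r)\geq L$, and $\theta_r=0$ otherwise. Then
$0\leq\theta\leq b^\delta$ and $b(r)^{1-\delta}(\nabla\theta_r)^2\leq CL^{\delta-1}$. Moreover,
\[
(\nabla(\theta\xi)_r)^2\leq(1+\epsilon)\theta_r^2(\nabla\xi_r)^2+(1+1/\epsilon)(\nabla\theta_r)^2\xi_{r-1}^2.
\]
Taking $y=\kappa\theta\xi$ in \eqref{var} and using \eqref{local}, we find
\[
\frac{G(\xi)}{\kappa}\geq(1+\delta-\epsilon)\sum_r\theta_r\xi_r^2
-(1+\epsilon)^2\sum_rb(r)^{1+\delta}(\nabla\xi_r)^2-CL^{\delta-1}|\xi|^2.
\]
Since $G(\xi)\geq c|\xi|^2$, we can fix $L$ so that the last term is at most $\epsilon G(\xi)/\kappa$ in
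absolute value. Dividing by $(1+\epsilon)^2$ then gives
\begin{equation}\label{almost}
\frac{G(\xi)}{\kappa}+\sum_rb(r)^{1+\delta}(\nabla\xi_r)^2\geq(1-3\epsilon)(1+\delta)\sum_r\theta_r\xi_r^2.
\end{equation}

Put $w_r=b(r+1)^{1+\delta}-b(r)^{1+\delta}$. By \eqref{slope},
$w_r\leq(1-4\epsilon)(1+\delta)(b(r)+1)^\delta$. So there is $L'$ such that
$w_r+\frac\epsilon2b(r)^\delta\leq(1-3\epsilon)(1+\delta)\theta_r$ whenever $b(r)\geq L'$. If $b(r)<L'$,
then \eqref{slope} gives $w_r\leq Cr_0^{-1/2}$. Choose $r_0$ so large that
$\sum_{b(r)<L'}w_r\xi_r^2\leq\epsilon G(\xi)/\kappa$. By \eqref{back} and \eqref{almost},
\[
\frac{1+\epsilon}{\kappa}\,G(x)+\frac{K_B(x)}{(1-4\epsilon)\kappa}
\geq\frac\epsilon2\sum_{r:\,b(r)\geq L'}b(r)^\delta\xi_r^2.
\]
The lemma follows, because $(1+\epsilon)(1-4\epsilon)<1$, $b(r)\geq cr$ and $G(x)\geq c|x|^2$.
\end{proof}

The rule \eqref{rule} thus satisfies the assumptions of Lemma \ref{lower} with $A=T^{1+\delta}$, and we
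obtain
\begin{equation}\label{rulevalue}
\log\det(G+K_B)\geq(1+\delta)\log T!+T\log(q\kappa)-o(T).
\end{equation}

For the matching upper bound we use Lemma \ref{limit} with $m=1$, again along a sequence realising
the upper limit. Fix $z>0$ and a real $u\in C_c^\infty(\R)$. Test the optimal form on
$x_t=u(t/T)e^{i\omega t}$, where $\omega=\sqrt{z/T}$, and extend $x$ to $\Z$ by the same formula. The
Fourier transform of the extension is smaller than any power of $1/T$ for
$|\lambda-\omega|>T^{-2/3}$. Since $1/f$ is integrable and $f(\omega)\sim h(0)(z/T)^\delta$, \eqref{var}
gives
\[
\frac{h(0)}{A}\,G(x)\leq z^{-\delta}\int u^2+o(1).
\]
Also $T|\nabla x_t|^2=zu(t/T)^2+o(1)$, uniformly in $t$. By \eqref{K} and Lemma \ref{apriori},
\[
\int(u^2)'\,\mathrm{d}\nu\leq z^{-\delta}\int u^2+z\int u^2\,\mathrm{d}\nu.
\]
Let $u^2$ run over the translates of a standard mollifier supported in $[-\epsilon,\epsilon]$. The
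mollified measure then satisfies $-\nu_\epsilon'\leq z^{-\delta}+z\nu_\epsilon$. Minimising over $z$, we
see that
\[
-\bigl(\nu_\epsilon^{1/(1+\delta)}\bigr)'\leq\delta^{-\delta/(1+\delta)}\qquad\text{wherever }\nu_\epsilon>0.
\]
As $\nu_\epsilon(1+\epsilon)=0$, it follows that
$\nu_\epsilon(s)\leq\delta^{-\delta}(1+\epsilon-s)^{1+\delta}$ on $[0,1]$. Hence
$\bar a(s)\leq\delta^{-\delta}(1-s)^{1+\delta}$ almost everywhere. Lemma \ref{limit} and Stirling's
formula give $D_T(1)\leq(1+\delta)\log T!+T\log\kappa+o(T)$. Together with \eqref{rulevalue}, this
proves the third part of Theorem \ref{main}.

Next let $\delta>0$ and let $m$ be arbitrary, so that $A=T^{1+\delta}m^\delta$. By \eqref{Dfull}, the
fourth part is equivalent to $D_T(m)=T\log A+O(T)$. For $m\leq\epsilon_0T$, the upper bound follows from
Lemmas \ref{apriori} and \ref{upper} with $\psi\equiv1$. For $m>\epsilon_0T$, it follows from
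$D_T(m)\leq D_T(T)$. The lower bound comes from applying the rule \eqref{rule} to block averages of the
price.

\begin{lemma}\label{blocks}
If $\delta>0$, then $D_T(m)\geq T\log(T^{1+\delta}m^\delta)-CT$ for all $1\leq m\leq T$.
\end{lemma}

\begin{proof}
Call a form $P$ attainable if $G+K_B\succeq P$ for some $B\in\mathcal B_m$. An average of attainable
forms is attainable, and so is the sum of an attainable form and any $K_{B'}$, $B'\in\mathcal B_m$.

Let $\ell=\lceil m/2\rceil$, $n=\lfloor(T+1)/\ell\rfloor-1\geq1$ and $I_k=\{k\ell,\ldots,(k+1)\ell-1\}$.
For $0\leq k\leq n$, denote by $\bar\xi_k$ and $v_k$ the averages of $\xi_r$ and of $\xi_r^2$ over $I_k$.
Since $2\delta<1$, for all integers $j\neq k$ we have
\[
\sum_{r\in I_j,\,s\in I_k}J(r-s)\leq C\ell^{1-2\delta}J(j-k).
\]
The forms $\Gamma$ and $\Gamma_0$ are comparable. So, for $z\in\R^{n+1}$ and $y=\sum_kz_k\one_{I_k}$,
\eqref{dirichlet} gives $\Gamma(y)\leq C\ell^{1-2\delta}\Gamma(z)$. As
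$\langle\xi,y\rangle=\ell\langle\bar\xi,z\rangle$, \eqref{var} yields a constant $c_1>0$ with
\begin{equation}\label{coarse}
G(\xi)\geq c_1\ell^{1+2\delta}G_n(\bar\xi).
\end{equation}

Take $\alpha$ from Lemma \ref{weighted} with $q=1/2$. For each $1\leq k\leq n$, $r\in I_k$ and
$s\in I_{k-1}$, hold $-c_1\ell^{2\delta-1}\alpha(k)X_{T-r}$ shares from time $T-r$ to time $T-s$. Since
$r-s\leq2\ell-1\leq m$, the sum of these positions is a linear strategy in $\Phi_m$. Its form is
\[
K_B(x)=c_1\ell^{1+2\delta}\sum_{k=1}^n2\alpha(k)
\Bigl(\bar\xi_k(\bar\xi_k-\bar\xi_{k-1})+(v_k-\bar\xi_k^2)\Bigr).
\]
Now use \eqref{coarse}, Lemma \ref{weighted} with horizon $n$, and the inequalities
$v_k\geq\bar\xi_k^2$ and $\alpha(k)\geq ck^\delta$. They give
\[
G(x)+K_B(x)\geq c\ell^{1+2\delta}\sum_{k=1}^nk^\delta v_k\geq\sum_{r=0}^Tw_r\xi_r^2,\qquad
w_r:=c(\ell r)^\delta\one_{\ell\leq r<(n+1)\ell}.
\]
Add the rule with coefficients $\alpha_1(r)=\sum_{0\leq s<r}w_s$. By \eqref{back}, the form
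$P_1=\sum_{r=1}^{T+1}\alpha_1(r)(\nabla\xi_r)^2$ is attainable. Since $(n+1)\ell\geq\max(2\ell,(T+1)/2)$,
we have $\alpha_1(r)\geq cm^\delta r^{1+\delta}$ for $2\ell\leq r\leq T+1$, and in particular for
$m<r\leq T+1$.

It remains to deal with the last $m$ periods. By \eqref{var}, $G(\xi)\geq G_m(\xi_0,\ldots,\xi_m)$. The
full information strategy for the prices $X_{T-m},\ldots,X_T$ belongs to $\Phi_m$. So, by Lemmas
\ref{linear} and \ref{basic}, the form $P_2=c\sum_{r=1}^mr^{1+2\delta}(\nabla\xi_r)^2$ is attainable.
Hence $(P_1+P_2)/2$ is attainable, and
\[
D_T(m)\geq\sum_{r=1}^{T+1}\log\bigl(c\,r^{1+\delta}\min(r,m)^\delta\bigr)
\geq T\log(T^{1+\delta}m^\delta)-CT.\qedhere
\]
\end{proof}

Only the fifth part of Theorem \ref{main} remains. Let $d=0$ and let the autocovariances decay
exponentially. Then $f$ is smooth, even and positive, so both $f/f(0)$ and $f(0)/f$ are at most
$1+C_1|1-e^{i\lambda}|^2$ for some $C_1\geq1$. By \eqref{var}, $f(0)g_{ii}\leq T+1-i+2C_1$, and therefore
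\begin{equation}\label{shortfull}
D_T(T)\leq\log(T+1)!-(T+1)\log f(0)+C\log T.
\end{equation}
Fix an integer $L\geq32C_1$ and let $\theta_r=\min(1,(r+1)/L)$ for $r\geq0$. Put $w_r=\theta_r/2$ for
$r<L$ and $w_r=1$ for $r\geq L$. The choice $y=\theta\xi/f(0)$ in \eqref{var} gives
\[
f(0)G(\xi)\geq\sum_r\theta_r\xi_r^2-\frac{3C_1}{L^2}\sum_{r<L}\xi_r^2-2C_1\sum_{r\geq1}\theta_r^2(\nabla\xi_r)^2
\geq\sum_rw_r\xi_r^2-2C_1\sum_{r\geq1}\theta_r^2(\nabla\xi_r)^2.
\]
The sums $W_r=\sum_{0\leq s<r}w_s$ satisfy $W_r\geq L\theta_r^2/8\geq4C_1\theta_r^2$ for $r\geq1$. By
\eqref{back}, the rule with coefficients $W_r/f(0)$ has
\[
f(0)(G+K_B)(x)\geq\sum_{r=1}^{T+1}(W_r-2C_1\theta_r^2)(\nabla\xi_r)^2.
\]
The coefficients on the right are positive, independent of $T$ and equal to $r-O(1)$. Comparison with
\eqref{shortfull} shows that $\Delta_T(1)\leq C\log T$.

For longer windows we need the decay of $G$ away from the diagonal, which we obtain by the
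Combes--Thomas argument \cite{ct}. If $|\eta|$ is small, the matrix $(e^{\eta(s-t)}\Gamma_{st})$ differs
from $\Gamma$ by at most $\frac12\min f$ in norm. So its inverse $(e^{\eta(s-t)}G_{st})$ is bounded
uniformly in $T$, that is, $|G_{st}|\leq Ce^{-c|s-t|}$. For $M=G+K_B$ and $i<j$, \eqref{Kbasis} reads
\begin{equation}\label{entries}
M(e_i,e_j)=(g_{0j}-a_j)+B_{ij}-\sum_{s<i,\ t\geq j}G_{st}.
\end{equation}
Let $N_{ij}=M(e_i,e_j)/\sqrt{g_{ii}g_{jj}}$. This matrix has unit diagonal. If its eigenvalues
$\lambda_k$ are positive, then
\begin{equation}\label{loss}
D_T(T)-\log\det M=-\log\det N=\sum_k(\lambda_k-1-\log\lambda_k).
\end{equation}
Choose $a_j=g_{0j}$, and choose the other entries of $B\in\mathcal B_m$ so that \eqref{entries} vanishes
for $0<j-i<m$. The remaining off-diagonal entries are $O(e^{-c(j-i)})$. As $g_{ii}\geq c(T+1-i)$,
\[
\sum_k(\lambda_k-1)^2=\sum_{i\neq j}N_{ij}^2\leq Ce^{-cm}\sum_{j=0}^T(T+1-j)^{-2}\leq Ce^{-cm}.
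\]
For $m\geq m_0$ this is at most $1/4$, and then \eqref{loss} gives
$2\Delta_T(m)\leq\sum_k(\lambda_k-1)^2\leq Ce^{-cm}$.

Finally, consider the stationary solution of $X_t=X_{t-1}-\vartheta X_{t-2}+\varepsilon_t$, with
$\vartheta=9/10$ and independent standard Gaussian $\varepsilon_t$. Here
\[
G(x)=G_1(x_0,x_1)+\sum_{t=2}^T(x_t-x_{t-1}+\vartheta x_{t-2})^2.
\]
Let $T\geq4$, let $B$ be optimal for $m=1$, and put $u_j=g_{0j}-a_j$. By \eqref{entries}, $M(e_i,e_j)$
equals $u_j$ if $j\geq i+2$, and $u_j-\vartheta$ if $j=i+1\geq2$. The restriction of $M$ to
$e_{T-2},e_{T-1},e_T$ is therefore
\[
\begin{pmatrix}1+\vartheta^2&u_{T-1}-\vartheta&u_T\\ u_{T-1}-\vartheta&1&u_T-\vartheta\\ u_T&u_T-\vartheta&1\end{pmatrix}.
\]
At $u_{T-1}=u_T=0$ its determinant is $1-\vartheta^2-\vartheta^4<0$. Since $M\succ0$, we must have
$|u_j|\geq c$ for $j=T-1$ or $j=T$. For this $j$,
\[
\max_k\lambda_k\geq\frac{(N^2)_{jj}}{N_{jj}}\geq c\sum_{i=0}^{T-3}\frac1{g_{ii}}\geq c\log T.
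\]
All terms of the sum in \eqref{loss} are nonnegative, so $\Delta_T(1)\geq c\log T$ for large $T$. This
completes the proof of Theorem \ref{main}.

\end{document}
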